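\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}

\title{Unbiased snowball sampling for general graph parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which parameters of bounded-degree graphs have design-unbiased estimators under snowball sampling, when the number of waves may be randomised. With $n$ seeds, they are exactly the parameters that are locally continuous and polynomial of degree at most $n$ under mixing of graphs. In particular, if a total over components can be estimated consistently from samples of bounded size, then it has a bounded, exactly unbiased estimator from a single seed. We find the minimax variance for every such total. Examples are the matching number, the rank of the adjacency matrix and the independence number of a planar graph, for which we also remove the degree bound. Randomising the waves cannot be avoided: there is even a positive motif total that has no bounded nonnegative unbiased estimator for any fixed numbers of seeds and waves.
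\end{abstract}

\section{Introduction}

\emph{Snowball sampling (SBS)} grows a sample along the edges of a population graph $G=(U,A)$. The nodes of an initial sample $s_0$, which we call \emph{seeds}, are interviewed and name their neighbours. These are interviewed at the second wave, and so on for $T$ waves. If the seeds have known selection probabilities and the links are traced as prescribed, one can ask for an estimator whose expectation equals the target in every population graph, with no model for $G$. This paper determines the targets for which that is possible.

The design-based theory goes back to Goodman (1961) and Frank (1977). Zhang and Patone (2017) give inclusion probabilities for subgraphs, and Klusowski and Wu (2018) study optimal rates for counting them from one wave. Oguz-Alper and Zhang (2020) develop $T$-wave strategies for totals
\begin{equation}\label{eq:motif}
\theta=\sum_{\kappa\in\Omega}y_\kappa
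\end{equation}
over the connected induced subgraphs $\kappa$ of bounded order. We call \eqref{eq:motif} a \emph{motif total} when $y_\kappa$ depends only on the isomorphism type of $\kappa$. They leave for future research the parameters that depend on the whole graph. The size of a maximum matching is such a parameter. It is not a sum over small subgraphs, so there is nothing to which inverse probability weights could be attached.

Another literature treats general parameters but asks only for consistency. Elek (2010) shows that a parameter of bounded-degree graphs can be approximated from samples of bounded size iff it is continuous in the topology of Benjamini and Schramm (2001); see also Lov\'asz (2012) and Maehara and NT (2021). The resulting estimators are biased. Randomised truncation (McLeish, 2011; Rhee and Glynn, 2015) removes a bias when successive approximations are close in mean square. For some parameters this can be arranged by hand. In general, consistency says only that their \emph{averages} over the seeds are close, and truncation then requires an unbounded number of seeds.

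For independent observations from an unrestricted distribution, Halmos (1946) shows that $n$ observations estimate the polynomial functionals of degree $n$; see also Bickel and Lehmann (1969). There one obtains the estimator by evaluating the functional at distributions supported on the data. This step fails for graphs, because the neighbourhoods of a few seeds usually do not form the neighbourhood distribution of any graph.

We show that the conclusion of Halmos holds for SBS nevertheless (Theorem \ref{thm:main}), and that no other link-tracing method can estimate more. Section \ref{sec:theory} gives this characterisation and an explicit construction of the estimator for totals. Section \ref{sec:totals} treats minimax variance, unbounded degrees and examples. Section \ref{sec:limits} shows what is lost by limiting the waves, and Section \ref{sec:final} contains some final remarks. All the proofs are in Appendix \ref{proofs}.

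\section{Theory}\label{sec:theory}

A \emph{population class} $\cG$ is a class of finite simple graphs closed under isomorphism, disjoint union and taking induced subgraphs. Nodes and edges may carry labels from a fixed finite set, including edge directions; links are traced both ways. Except in Section \ref{sec:hubs}, all degrees are at most $d$, where $d\ge2$. For instance, $\cG$ may consist of all the graphs, or all the planar graphs, with this degree bound. Write $N=|U|$, and $G[S]$ for the subgraph induced by $S$.

Let $B_r(G,i)$ be the isomorphism type of the subgraph induced by the nodes within distance $r$ of $i$, rooted at $i$. It is observed by $r+1$ waves from $i$, and it has at most $\Delta_r=d^{r+1}$ nodes. Let $\cB_r$ be the finite set of these types in $\cG$, and let $\mu_r(G)$ be the distribution of $B_r(G,i)$ for a uniform node $i$. A \emph{local function} $\phi(G,i)$ of radius $r$ is a function of $B_r(G,i)$, and its total is
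\[
\phi(G)=\sum_{i\in U}\phi(G,i).
\]
A \emph{kernel} is a function $g$ on $\cB_r^n$. Let $\bar g(G_1,\dots,G_n)$ be its mean under $\mu_r(G_1)\times\dots\times\mu_r(G_n)$, and let $\bar g(G)=\bar g(G,\dots,G)$.

\paragraph{Parameters} A \emph{graph mean} is a bounded isomorphism invariant $f$ on $\cG$ that is unchanged when $G$ is replaced by several disjoint copies of $G$. It is \emph{locally continuous} if for every $\eta>0$ there are $r$ and $\delta>0$ such that
\[
\|\mu_r(G)-\mu_r(G')\|_1\le\delta\quad\text{implies}\quad|f(G)-f(G')|\le\eta .
\]
A \emph{graph total} is an invariant $\theta$ that is additive over disjoint unions, with $\theta/N$ bounded. Then $\theta/N$ is a graph mean, and we call $\theta$ locally continuous if $\theta/N$ is.

For a rational probability vector $\alpha$, the \emph{mixture} $\sum_k\alpha_kG_k$ is a disjoint union in which copies of $G_k$ hold the share $\alpha_k$ of the nodes. Each $\mu_r$ is affine under mixing. We say that $f$ has \emph{mixture degree} at most $n$ if $f(\sum_k\alpha_kG_k)$ is a polynomial of degree at most $n$ in $\alpha$, for every finite list of graphs. For $n=1$, this says that $Nf$ is a graph total. Since $\sum_k\alpha_k=1$, the polynomial can be made homogeneous of degree $n$. Its symmetric multilinear form is given by
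\begin{equation}\label{eq:polar}
F(G_1,\dots,G_n)=\frac1{n!}\sum_{\emptyset\ne S\subseteq\{1,\dots,n\}}(-1)^{n-|S|}\,|S|^n\,f\Big(\sum_{k\in S}\frac1{|S|}G_k\Big).
\end{equation}
This \emph{polar form} is affine in each argument, and $F(G,\dots,G)=f(G)$. If $n=1$, then $F=f$.

\paragraph{Strategies} For the necessary conditions we allow much more than SBS. A \emph{strategy} knows $N$, identifies the nodes by the numbers $1,\dots,N$, and interviews them one at a time. The next node is either a new seed, drawn uniformly from $U$ independently of the past, or a node named earlier. An interview reveals the label of the node and its incident edges. Each step, the decision to stop and the estimate $X$ may depend on all that has been seen and on auxiliary randomisation. Random walks and hybrids of breadth- and depth-first observation are included.

A strategy is \emph{unbiased} for $f$ if $E_G(X)=f(G)$ for every $G\in\cG$, however numbered. It is \emph{scalable} if
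\[
\sup_GE_G(X^2)<\infty\qquad\text{and}\qquad\lim_{m\to\infty}\sup_G{\Pr}_G(\text{more than $m$ interviews})=0 .
\]
Without the second condition, any graph total could be estimated by a census of the component of one seed. Without the first, the same census could be taken with a tiny probability.

In \emph{random-wave SBS}, one draws $T$ from a fixed distribution on the positive integers, independently of the seeds, and carries out $T$-wave SBS. The estimate is a function of this draw and of the types $B_{T-1}(G,i)$ of the seeds. Neither the distribution nor the function depends on $G$ or $N$. Such a strategy is scalable if its estimator is bounded.

\begin{theorem}\label{thm:main}
For a graph mean $f$ and $n\ge1$, the following are equivalent.
\begin{itemize}
\item[(i)] Some scalable strategy with at most $n$ seeds is unbiased for $f$.
\item[(ii)] $f$ is locally continuous and has mixture degree at most $n$.
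\item[(iii)] $f$ has a bounded unbiased estimator under random-wave SBS from $n$ seeds.
\end{itemize}
In that case, for every $\epsilon>0$, the estimator in (iii) can be confined to
\[
[\,\inf F-\epsilon,\ \sup F+\epsilon\,].
\]
Any compact interval containing all the values of an estimator in (i) contains $[\inf F,\sup F]$.
\end{theorem}

Call $f$ \emph{consistently estimable} if, for every $\eta>0$, some strategy with a bounded number of interviews has $\Pr_G(|X-f(G)|>\eta)\le\eta$ for all $G$. The number of seeds may grow as $\eta$ decreases.

\begin{corollary}\label{cor:one}
Let $\theta$ be a graph total, with $a=\inf\theta/N$ and $b=\sup\theta/N$. If $\theta/N$ is consistently estimable, then for every $\epsilon>0$ it has an unbiased estimator with values in $[a-\epsilon,b+\epsilon]$ under random-wave SBS from one seed.
\end{corollary}

We now describe the three tools behind these results.

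\subsection{Reduction to kernels}

Since a graph mean is unchanged by replication, knowledge of $N$, node numbers and overlaps between snowballs cannot enlarge the class of estimable parameters.

\begin{lemma}\label{lem:reduce}
Suppose a strategy makes at most $m$ interviews, draws at most $n$ seeds, has $X\in[a,b]$, and has $|E_G(X)-f(G)|\le\eta$ for all $G$. Then some kernel $g:\cB_m^n\to[a,b]$ has $|\bar g(G)-f(G)|\le\eta$ for all $G$.
\end{lemma}

This gives the necessity in Theorem \ref{thm:main}. It also settles the easier case where the number of seeds is random. The first equivalence below is that of Elek (2010), and the second follows the idea of the Bernoulli factory (Keane and O'Brien, 1994).

\begin{proposition}\label{prop:many}
A graph mean is consistently estimable iff it is locally continuous, iff some scalable strategy, with no bound on the number of seeds, is unbiased for it.
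\end{proposition}

\subsection{Completion}

It is tempting to evaluate $f$ on the sample graph. This can fail however many waves are taken. In a cubic graph without short cycles, every ball is a tree, whose mean degree is below two. The next lemma says that the ball can be replaced by a synthetic population graph that has the right local structure on average. One rule works for all populations.

\begin{lemma}\label{lem:complete}
For every $r\ge1$ and $\delta>0$, there are $R$ and a map $\Gamma:\cB_R\to\cG$ such that
\[
\Big\|\frac1N\sum_{i\in U}\mu_r\big(\Gamma(B_R(G,i))\big)-\mu_r(G)\Big\|_1\le\delta\qquad\text{for all }G\in\cG .
\]
\end{lemma}

The proof cuts a graph into nearly homogeneous pieces, in the spirit of the decompositions of Angel and Szegedy and of Elek and Lippner (see Lov\'asz, 2012). It then removes the dependence on the unknown graph by a minimax argument, a device used for local algorithms by Cs\'oka (2012).

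The kernel $g_0(B_1,\dots,B_n)=F(\Gamma(B_1),\dots,\Gamma(B_n))$ has a small bias and \emph{takes its values in the range of $F$}. The bias $F-\bar g_0$ is again a continuous multi-affine parameter, with a small range. So it has a nearly unbiased kernel $g_1$ that is small at every sample, and the step can be repeated. The estimator of Theorem \ref{thm:main} is
\begin{equation}\label{eq:X}
X=g_0+2^Jg_J,\qquad\Pr(J=j)=2^{-j}\quad(j\ge1),
\end{equation}
where $J$ determines the number of waves.

\subsection{Raking}

The map $\Gamma$ is not explicit. For graph totals it can be replaced by raking (Deming and Stephan, 1940), applied to incidence weights of the kind studied by Patone and Zhang (2020).

Let $\phi,\ell,u$ be local functions of radius $r\ge1$, with absolute values at most $M>0$ and with $\ell\le u$. Given $G$, put
\[
s_i=\phi(G,i)+3M,\qquad c_i^-=\ell(G,i)+3M,\qquad c_i^+=u(G,i)+3M .
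\]
Consider tables $P(v,i)$ indexed by the pairs of nodes at distance at most $r$. In $P_0$, row $v$ divides $s_v$ equally among its entries, as in the multiplicity estimator of Birnbaum and Sirken (1965). Given $P_k$, let $c_k(i)$ be the sum of column $i$, and let $c_k'(i)$ be the point of $[c_i^-,c_i^+]$ nearest to it. Rescale the columns to have sums $c_k'(i)$, then rescale the rows to have sums $s_v$, and call the result $P_{k+1}$. Finally, let
\[
\psi(G,i)=\frac1t\sum_{k=0}^{t-1}c_k'(i)-3M .
\]

\begin{lemma}\label{lem:rake}
The function $\psi$ is local of radius $2rt$, and $\ell\le\psi\le u$ at every node. If $\ell(G)\le\phi(G)\le u(G)$ for all $G\in\cG$, then
\[
|\psi(G)-\phi(G)|\le8MN\sqrt{2r\log d\,/\,t}\qquad\text{for all }G\in\cG .
\]
\end{lemma}

Thus an inequality between totals can be made to hold node by node, with bias $\eta N$, using $O(r^2M^2\eta^{-2}\log d)$ waves. Local computation of near-optimal flows is due to Cs\'oka (2010). We recall that a later version of that paper, with Pongr\'acz, uses such flows to redistribute node weights in connection with the Aldous--Lyons problem, and we claim no priority for the qualitative content of Lemma \ref{lem:rake}. The entropy analysis of raking follows Csisz\'ar (1975) and Altschuler et al.\ (2017). Iterating the lemma gives an exact identity.

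\begin{theorem}\label{thm:total}
Let $\theta$ be a locally continuous graph total. Let $\ell\le u$ be local functions with $\ell(G)\le\theta(G)\le u(G)$ for all $G\in\cG$, and let $\epsilon>0$. There are local functions $\psi_0,\psi_1,\dots$ and numbers $p_j>0$, with $\sum_{j\ge1}p_j\le1$, such that
\begin{equation}\label{eq:series}
\theta(G)=\sum_{i\in U}\sum_{j\ge0}\psi_j(G,i),\qquad\ell\le\psi_0\le u,\qquad|\psi_j|\le\epsilon p_j\quad(j\ge1).
\end{equation}
Let $J=j$ with probability $p_j$, and $J=0$ otherwise. For a uniform seed $i$, the random-wave SBS estimator
\begin{equation}\label{eq:Xi}
X_i=\psi_0(G,i)+\mathbb I(J\ge1)\,\psi_J(G,i)/p_J
\end{equation}
is unbiased for $\theta/N$.

Suppose further that, for some $\gamma,M>0$ and all small $\delta$, there is a local function $\phi$ of radius at most $\delta^{-\gamma}$ with $|\phi|\le M$ and $|\theta(G)-\phi(G)|\le\delta N$ for all $G$. Then one can achieve $\Pr(T>t)=O(t^{-1/(8\gamma+24)})$.
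\end{theorem}

The $\psi_j$ are computed by raking from any sequence of local approximations of $\theta$. The last hypothesis is also necessary for a bounded estimator with a polynomial tail, as one sees by taking $\phi(G,i)=E\{X_i\mathbb I(T\le t)\mid i\}$.

By \eqref{eq:series}, every locally continuous graph total is an ordinary population total of node values. Hence the seeds need not be drawn uniformly. Under any initial design with inclusion probabilities $\pi_i>0$, the estimator $\hat\theta=\sum_{i\in s_0}X_i/\pi_i$ is unbiased for $\theta$, and it is computed from the sample graph alone.

\section{SBS for graph totals}\label{sec:totals}

\subsection{Minimax variance}

Control of the range gives the exact minimax constant.

\begin{corollary}\label{cor:minimax}
Let $\theta$ be a locally continuous graph total, with $a=\inf\theta/N$ and $b=\sup\theta/N$. Over all the strategies with at most $n$ seeds that are unbiased for $\theta/N$, scalable or not,
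\[
\inf_X\ \sup_{G\in\cG}V_G(X)=\frac{(b-a)^2}{4n}.
\]
The infimum is the same over random-wave SBS with bounded estimators.
\end{corollary}

On well-connected graphs one can do much better at no cost in the worst case. Take $\ell=a$ and $u=b$, and replace $\psi_0$ in \eqref{eq:Xi} by $(I-\mathcal L/2d)^t\psi_0$, where $\mathcal L$ is the graph Laplacian. This standard smoothing preserves the total and the range, and needs $t$ more waves. If $\lambda_2$ is the second smallest eigenvalue of $\mathcal L$, the standard deviation from one seed is then at most $\frac12(b-a)(1-\lambda_2/2d)^t+\epsilon$.

\subsection{Graphs with hubs}\label{sec:hubs}

Theorem \ref{thm:total} allows the bounds $\ell$ and $u$ to vary between nodes. This lets us remove the degree bound, by a snowball that does not continue from nodes of high degree.

\begin{theorem}\label{thm:hubs}
Let $\cG$ be a population class with no degree bound. Let $\theta$ be an invariant that is additive over disjoint unions and satisfies $|\theta(G)-\theta(G-i)|\le L(\deg i)$ for a nondecreasing function $L$. Suppose that $\theta$ is locally continuous on the graphs of degree at most $k$, for each $k$. Then for every $\epsilon>0$ there is a strategy with one seed $i$ that is unbiased for $\theta/N$ on all of $\cG$ and has
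\[
|X|\le L(\deg i)+\epsilon .
\]
Its number of interviews is bounded by a function of $\deg i$ and of an independent random variable with a fixed distribution.
\end{theorem}

If $L$ is constant, then by Markov's inequality this strategy is scalable over all graphs with a given bound on the \emph{mean} degree.

\subsection{Some examples}

\begin{table}[ht]
\centering
\caption{Scalable unbiased estimation on graphs of degree at most $d$, where $d\ge3$.}\label{tab}
\begin{tabular}{llcc}\toprule
Graph mean & Class & Seeds needed & Minimax variance\\\midrule
Matching number$/N$ & all & 1 & $1/(16n)$\\
Rank of adjacency matrix$/N$ & all & 1 & $1/(4n)$\\
Independence number$/N$ & planar & 1 & $9/(64n)$\\
Variance of the degrees & all & 2 &\\
Entropy of the degrees & all & no fixed number &\\
Independence number$/N$ & all & impossible &\\
Mean betweenness & all & impossible &\\\bottomrule
\end{tabular}
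\end{table}

Table \ref{tab} illustrates the classification. The matching number is locally continuous by Nguyen and Onak (2008), and the planar independence number by Hassidim et al.\ (2009). For the rank one can argue as L\"uck (1994). The nonzero eigenvalues have modulus at most $d$ and their product is a nonzero integer, so at most $N\log d/\log(1/\eta)$ of them have modulus below $\eta$. The rank is therefore uniformly approximated by traces of polynomials in the adjacency matrix, which are totals of local functions.

The intervals $[a,b]$ in the first three rows are $[0,\frac12]$, $[0,1]$ and, by the four colour theorem, $[\frac14,1]$. Deleting a node changes these totals by at most $1$, $2$ and $1$, so Theorem \ref{thm:hubs} applies as well. For instance, one scalable single-seed strategy is unbiased for the independence ratio of \emph{every} planar graph.

The next two parameters are locally continuous, and the degree variance has mixture degree at most two. On mixtures of an isolated node and an isolated edge, they equal $\alpha(1-\alpha)$ and the binary entropy of $\alpha$, which gives the stated numbers of seeds.

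The last two are not locally continuous. Cubic graphs of large girth may be bipartite, or may have independence ratio bounded away from $\frac12$ (Bollob\'as, 1981). Betweenness, normalised by the number of pairs in the component, has mean close to $\frac13$ on a long path and close to $\frac14$ on a long cycle.

\section{SBS with limited waves}\label{sec:limits}

With fixed numbers of seeds and waves, the totals \eqref{eq:motif} are the only ones within reach.

\begin{proposition}\label{prop:fixed}
For a graph total $\theta$, some strategy with a bounded number of interviews has a bounded unbiased estimator of $\theta/N$ iff $\theta$ is a motif total.
\end{proposition}

One might expect that, for motif totals at least, Corollary \ref{cor:one} holds with a large fixed $T$. It does not, and the reason is the failure of the conjecture of Aldous and Lyons (2007).

A random rooted graph $(\mathbf G,o)$ is \emph{unimodular} if $E\sum_j\tau(\mathbf G,o,j)=E\sum_j\tau(\mathbf G,j,o)$ for every nonnegative measurable isomorphism invariant $\tau$. Bowen, Chapman, Lubotzky and Vidick (2024) and Bowen, Chapman and Vidick (2024) prove that there is a unimodular $(\mathbf G,o)$ of bounded degree such that no sequence of finite graphs has $\mu_r$ converging to the law of $B_r(\mathbf G,o)$ for every $r$. Their example has finitely many edge labels, and they note that these can be removed. Our argument applies with or without labels.

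\begin{theorem}\label{thm:AL}
There are $d$ and a motif total $\theta$, with $\theta(G)\ge N$ for every graph of degree at most $d$, such that no strategy with a bounded number of interviews has a bounded nonnegative unbiased estimator of $\theta/N$.
\end{theorem}

By Theorem \ref{thm:main}, the same parameter has a bounded unbiased estimator that is never below $1-\epsilon$, under random-wave SBS from one seed. Finally, neither the slack $\epsilon$ nor a heavy tail of $T$ can be avoided.

\begin{proposition}\label{prop:sharp}
Let $\cG$ consist of all the graphs of degree at most three.
\begin{itemize}
\item[(a)] The cycle rank $\theta=|A|-N+(\text{number of components})$ is nonnegative and locally continuous. No scalable unbiased strategy for $\theta/N$ has a nonnegative estimator.
\item[(b)] Let $\theta$ be the matching number. If random-wave SBS has an unbiased estimator of $\theta/N$ with values in an interval of length $w$, then $\Pr(T>t)\ge1/\{4w(t+1)\}$ for all $t\ge1$.
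\end{itemize}
\end{proposition}

\section{Final remarks}\label{sec:final}

Seeds and waves play different roles in unbiased estimation. Randomising the waves extends its scope from motif totals to all consistently estimable totals. The number of seeds then determines only the degree to which a parameter may be nonlinear under mixing.

Our sample sizes are bounded in probability, uniformly in $N$, but not in expectation. By Proposition \ref{prop:sharp}(b), SBS with a bounded estimator cannot do better in general. It remains open which parameters allow a bounded expected cost under hybrid observation procedures. The tail exponent in Theorem \ref{thm:total} is unlikely to be sharp. It would also be useful to have an explicit substitute for the completion map when $n\ge2$, and a full characterisation for unbounded degrees without the deletion condition of Theorem \ref{thm:hubs}.

\appendix
\section{Appendix: Proofs}\label{proofs}

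\noindent Lemma \ref{lem:reduce}.
\begin{proof}
We may draw all $n$ seeds in advance. For large $\nu$, let $g_\nu(B_1,\dots,B_n)$ be the expected estimate when the population has $\nu!$ nodes, numbered uniformly at random, and the seeds lie in different components and have $m$-balls of types $B_1,\dots,B_n$. Such a population exists in $\cG$, since one can take the balls themselves and add isolated nodes. The interviews reveal nothing outside these balls. Hence $g_\nu$ is well defined and has values in $[a,b]$.

Given $G$ with $N\le\nu$ nodes, run the strategy on $\nu!/N$ randomly numbered copies of $G$. With probability at least $1-n^2N/\nu!$ the seeds fall in different copies. Given this event, their types are independent with law $\mu_m(G)$. Since $f$ is unchanged by replication,
\[
|\bar g_\nu(G)-f(G)|\le\eta+(b-a)n^2N/\nu! .
\]
As $\cB_m^n$ is finite, a subsequence of $g_\nu$ converges. Its limit is the required kernel.
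\end{proof}

\noindent Lemma \ref{lem:complete}.
\begin{proof}
Let $D=|\cB_r|$, and let $K\subset\mathbb R^D$ be the closure of $\{\mu_r(G):G\in\cG\}$. It is a compact set of probability vectors, and it is convex because $\cG$ contains mixtures. Put $h(x)=\max_{p\in K}\langle x,p\rangle$, so that $|h(x)-h(x')|\le\|x-x'\|_\infty$. Let $e(G,i)\in\mathbb R^D$ be the indicator vector of $B_r(G,i)$.

\emph{Step 1.} For any $G\in\cG$, any vectors $x_i\in[-1,1]^D$ and any $\eta>0$, we claim that
\begin{equation}\label{eq:cut}
\sum_i\langle x_i,e(G,i)\rangle\le\sum_ih(x_i)+2\eta N+\frac{2\Delta_r}{\eta}\sum_{(ij)\in A}\|x_i-x_j\|_1 .
\end{equation}
Divide $\mathbb R^D$ into cubes of side $\eta$ by a uniformly shifted grid, and partition $U$ according to the cube containing $x_i$. An edge $(ij)$ joins different parts with probability at most $\|x_i-x_j\|_1/\eta$. Fix a shift for which the number of these cut edges is at most its expectation.

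For each part $S$, let $z_S$ be one of the $x_i$ with $i\in S$. Since $G[S]\in\cG$,
\[
\sum_{i\in S}\langle z_S,e(G[S],i)\rangle=|S|\,\langle z_S,\mu_r(G[S])\rangle\le|S|\,h(z_S).
\]
We have $e(G[S],i)=e(G,i)$ unless the $r$-ball of $i$ in $G$ contains a cut edge. Each cut edge lies in at most $\Delta_r$ balls, and each affected node changes the left side by at most $2$. Replacing $z_S$ by $x_i$ then costs at most $\eta$ per node on each side. This proves \eqref{eq:cut}.

\emph{Step 2.} Put $\eta=\delta/8$, choose an integer $t$ with $2\Delta_rdD/(\eta\sqrt t)\le\delta/4$, and put $R=r+t$. Suppose that $x_i\in[-1,1]^D$ is constant on each component of $G$. We claim that some $\Psi:\cB_R\to K$, depending on $G$ and $x$, satisfies
\begin{equation}\label{eq:response}
\frac1N\sum_i\big\langle x_i,\ e(G,i)-\Psi(B_R(G,i))\big\rangle\le\delta/2 .
\end{equation}
For $q\ge1$, let $x_i^q$ be the average of $x$ over the nodes with the same $q$-ball type as $i$. We first find $q\in\{r,\dots,R-1\}$ with
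\begin{equation}\label{eq:smooth}
\sum_{(ij)\in A}\|x_i^q-x_j^q\|_1\le dDN/\sqrt t .
\end{equation}
This is trivial if $A$ is empty. Otherwise let $(I,I')$ be a uniform ordered pair of adjacent nodes, and omit $G$ from the notation. The type $B_q(I)$ determines the degree of $I$, so $I$ is uniform given its type. The same holds for $I'$, and $x_I=x_{I'}$. Therefore
\[
x_I^q=E\{x_I\mid B_q(I)\},\qquad x_{I'}^q=E\{x_I\mid B_q(I')\}.
\]
Given $I$, the law of $B_q(I')$ depends only on $B_{q+1}(I)$. Hence
\[
x_I^{q+1}=E\{x_I\mid B_{q+1}(I),B_q(I')\},
\]
and both $x_I^q$ and $x_{I'}^q$ are conditional expectations of $x_I^{q+1}$. Put $w_q=E\|x_I^q\|_2^2=E\|x_{I'}^q\|_2^2\in[0,D]$. By orthogonality,
\[
E\|x_I^{q+1}-x_I^q\|_2^2=E\|x_I^{q+1}-x_{I'}^q\|_2^2=w_{q+1}-w_q .
\]
One of the $t$ values of $q$ has $w_{q+1}-w_q\le D/t$. For this value $E\|x_I^q-x_{I'}^q\|_1\le2D/\sqrt t$, which gives \eqref{eq:smooth} since $|A|\le dN/2$.

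For each $q$-ball type occurring in $G$, choose a point of $K$ attaining $h(x_i^q)$ for the nodes $i$ of that type, and let $\Psi(B_R(i))$ be this point. Define $\Psi$ arbitrarily on the other types. Both $e(G,i)$ and $\Psi(B_R(i))$ depend only on $B_q(i)$, so we may replace $x_i$ by $x_i^q$ in \eqref{eq:response}. Its left side becomes
\[
\frac1N\sum_i\{\langle x_i^q,e(G,i)\rangle-h(x_i^q)\},
\]
which is at most $\delta/2$ by \eqref{eq:cut} and \eqref{eq:smooth}.

\emph{Step 3.} For $G\in\cG$ and $\sigma\in\{-1,1\}^D$, define an affine function on the compact convex set $K^{\cB_R}$ by
\[
\Lambda_{G,\sigma}(\Psi)=\Big\langle\sigma,\ \mu_r(G)-\frac1N\sum_i\Psi(B_R(G,i))\Big\rangle .
\]
A rational convex combination $\sum_k\alpha_k\Lambda_{G_k,\sigma_k}$ is the left side of \eqref{eq:response} for the mixture $\sum_k\alpha_kG_k$, with $x=\sigma_k$ on the copies of $G_k$. Its minimum is therefore at most $\delta/2$. By continuity, the same holds for real convex combinations.

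By the minimax theorem, any finitely many of the closed sets $\{\Lambda_{G,\sigma}\le\delta/2\}$ have a common point. By compactness, some $\Psi$ lies in all of them. Maximising over $\sigma$ gives
\[
\Big\|\mu_r(G)-\frac1N\sum_i\Psi(B_R(G,i))\Big\|_1\le\delta/2\qquad\text{for all }G .
\]
It remains to choose $\Gamma(B)\in\cG$ with $\|\mu_r(\Gamma(B))-\Psi(B)\|_1\le\delta/2$.
\end{proof}

\noindent Theorem \ref{thm:main}.
\begin{proof}
Clearly (iii) implies (i).

Assume (i), with $E_G(X^2)\le C$. Stop the strategy if it is about to exceed $m$ interviews, and report $0$ in that case or if $|X|>m$. The bias is at most
\[
\{C\,{\Pr}_G(\text{more than $m$ interviews})\}^{1/2}+C/m,
\]
which tends to zero uniformly in $G$. By Lemma \ref{lem:reduce}, $f$ is a uniform limit of functions $\bar g$, where each kernel $g$ has $n$ arguments. Each $\bar g$ is a polynomial of degree at most $n$ in some $\mu_m(G)$, so it satisfies (ii). Both properties in (ii) pass to uniform limits.

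If $X\in[a,b]$, stop in the same way but report $a$ when stopped and $X$ otherwise. The kernels then have values in $[a,b]$, and we may symmetrise them. The polar form of $\bar g$ is $\bar g(G_1,\dots,G_n)\in[a,b]$, and it converges to $F$ by \eqref{eq:polar}. This proves the last assertion.

Assume (ii). By \eqref{eq:polar}, $F$ is bounded and locally continuous jointly in its arguments. Let $H$ be any function on $\cG^n$ that has these two properties and is affine in each argument. We claim that for every $\eta>0$ there is a kernel $g$ with
\begin{equation}\label{eq:approx}
\inf H\le g\le\sup H\qquad\text{and}\qquad\sup|H-\bar g|\le\eta .
\end{equation}
Choose $r\ge1$ and $\delta$ so that $H$ changes by at most $\eta$ when each argument changes by at most $\delta$ in $\mu_r$. Take $\Gamma$ from Lemma \ref{lem:complete}, and put $g(B_1,\dots,B_n)=H(\Gamma(B_1),\dots,\Gamma(B_n))$. For a graph $G$, let $G^*$ be the mixture of the graphs $\Gamma(B)$ with the rational weights $\mu_R(G)(B)$. Then $\bar g(G_1,\dots,G_n)=H(G_1^*,\dots,G_n^*)$ by affinity, and $\|\mu_r(G^*)-\mu_r(G)\|_1\le\delta$ by the lemma. This proves \eqref{eq:approx}.

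Put $F_0=F$. Given $F_j$, apply \eqref{eq:approx} to it with $\eta=\epsilon2^{-j-1}$ to obtain $g_j$, and put $F_{j+1}=F_j-\bar g_j$. This function again has the three properties required of $H$. We obtain $\inf F\le g_0\le\sup F$, and $|g_j|\le\epsilon2^{-j}$ for $j\ge1$, and $F=\sum_j\bar g_j$. Let $T$ be one more than the larger of the radii of $g_0$ and $g_J$. The estimator \eqref{eq:X} then lies in the stated interval and has expectation $\sum_j\bar g_j(G)=f(G)$.
\end{proof}

\noindent Proposition \ref{prop:many} and Corollary \ref{cor:one}.
\begin{proof}
A strategy with $m$ interviews has at most $m$ seeds. Moving a consistent estimate to the nearest point of $[\inf f,\sup f]$ gives a bias of at most $\eta(1+2\sup|f|)$. A scalable unbiased strategy can be truncated as in the preceding proof. In either case, Lemma \ref{lem:reduce} shows that $f$ is a uniform limit of functions $\bar g$, so it is locally continuous.

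Conversely, let $f$ be locally continuous, and let $r,\delta$ correspond to $\eta$. Put $g(B_1,\dots,B_n)=f(G')$, where $\mu_r(G')$ is within $\delta/2$ of the empirical distribution of the $B_k$; take any $G'$ if there is no such graph. By the law of large numbers on the finite set $\cB_r$, for large $n$ we have $\Pr_G(|g-f(G)|>\eta)\le\eta$ for all $G$. So $f$ is consistently estimable.

Moreover, $|g|\le\sup|f|$, and $f-\bar g$ is a locally continuous graph mean that can be made uniformly as small as we wish. The iteration in the preceding proof therefore applies, with the number of arguments of $g_j$ depending on $j$. It gives a scalable unbiased strategy.

Corollary \ref{cor:one} follows from the first equivalence and Theorem \ref{thm:main} with $n=1$.
\end{proof}

\noindent Lemma \ref{lem:rake}.
\begin{proof}
All of $s_i,c_i^-,c_i^+$ lie in $[2M,4M]$, so the tables have positive entries. By induction, row $v$ of $P_k$ is determined by the ball of radius $(2k+1)r$ around $v$, and $c_k'(i)$ by the ball of radius $(2k+2)r$ around $i$. This gives the radius of $\psi$, and $\ell\le\psi\le u$ holds by construction.

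For $S\subseteq U$, let $S^+$ consist of the nodes within distance $r$ of $S$. The nodes of $S$ have the same $r$-balls in $G[S^+]$ as in $G$. Applying the hypothesis to $G[S^+]\in\cG$, we find that both $\sum_{i\in S}(\phi-u)(G,i)$ and $\sum_{i\in S}(\ell-\phi)(G,i)$ are at most $2M|S^+\setminus S|$. Consequently
\[
\sum_{i\in S}s_i\le\sum_{i\in S^+}c_i^+\qquad\text{and}\qquad\sum_{i\in S}c_i^-\le\sum_{i\in S^+}s_i\qquad\text{for all }S .
\]
By the circulation theorem of Hoffman (1960), these are exactly the conditions for the existence of a nonnegative table $P^*$ with row sums $s_v$ and column sums $c_i^*\in[c_i^-,c_i^+]$.

Write $\KL(P\|Q)=\sum\{P\log(P/Q)-P+Q\}\ge0$ for tables or vectors. Let $Q_k$ be $P_k$ after its columns have been rescaled. Then
\[
\KL(P^*\|P_k)-\KL(P^*\|Q_k)=\sum_i\Big\{c_i^*\log\frac{c_k'(i)}{c_k(i)}+c_k(i)-c_k'(i)\Big\}\ge\KL(c_k'\|c_k),
\]
because $\{c_i^*-c_k'(i)\}\log\{c_k'(i)/c_k(i)\}\ge0$ by the choice of $c_k'(i)$. The same calculation for the rows gives $\KL(P^*\|Q_k)\ge\KL(P^*\|P_{k+1})$. Also $P^*\le\Delta_rP_0$, and these two tables have the same sum, so $\KL(P^*\|P_0)\le4MN\log\Delta_r$. Summing over $k$,
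\[
\sum_{k<t}\KL(c_k'\|c_k)\le4MN\log\Delta_r .
\]
The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ and Cauchy--Schwarz give
\[
\|c_k'-c_k\|_1^2\le2\sum_i\{c_k'(i)+c_k(i)\}\cdot\KL(c_k'\|c_k)\le16MN\,\KL(c_k'\|c_k).
\]
Since $\sum_ic_k(i)=\phi(G)+3MN$ for every $k$, it follows that
\[
|\psi(G)-\phi(G)|\le\frac1t\sum_{k<t}\|c_k'-c_k\|_1\le8MN\sqrt{\log\Delta_r/t}\,.
\]
Finally, $\log\Delta_r\le2r\log d$.
\end{proof}

\noindent Theorem \ref{thm:total}.
\begin{proof}
Take $0<\delta_0\le\min(\epsilon/6,1/2)$ and $\delta_j=\delta_{j-1}^4$. Put $p_j=3\delta_{j-1}/\epsilon$, so that $\sum_{k\ge j}p_k\le6\delta_{j-1}/\epsilon\le1$. By \eqref{eq:approx} with $n=1$, there are local functions $\phi_j$ with $|\theta(G)-\phi_j(G)|\le\delta_jN$. Put $\ell_0=\ell$ and $u_0=u$, and let $u_j=-\ell_j=3\delta_{j-1}$ be constant for $j\ge1$.

Suppose that $\theta_j(G)=\theta(G)-\sum_{k<j}\psi_k(G)$ lies between $\ell_j(G)$ and $u_j(G)$ for all $G$, as it does for $j=0$. Lemma \ref{lem:rake} then applies to $\phi_j-\sum_{k<j}\psi_k$ with the bounds $\ell_j-\delta_j$ and $u_j+\delta_j$. Choose the least $t$ for which its error bound is at most $\delta_jN$. Move each value of the resulting function to the nearest point of $[\ell_j,u_j]$, and call this $\psi_j$.

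Approximation, raking and the last adjustment each contribute an error of at most $\delta_jN$. Thus $|\theta_{j+1}(G)|\le3\delta_jN$, and the induction continues. This proves \eqref{eq:series}, and unbiasedness follows by absolute convergence.

Under the further hypothesis, all the functions passed to Lemma \ref{lem:rake} are bounded by a constant that does not depend on $j$ or $\delta_0$. Let $R_{-1}\ge1$ bound the radii of $\ell$ and $u$. The radii $R_j$ of the $\psi_j$ can be taken nondecreasing, with
\[
R_j\le C\max(R_{j-1},\delta_j^{-\gamma})^2\,\delta_j^{-2}
\]
for a constant $C$. Put $\beta=2\gamma+6$, and take $\delta_0\le1/C$ so small that $R_{-1}\le\delta_0^{-\beta/4}$. If $R_{j-1}\le\delta_j^{-\beta/4}$, then
\[
R_j\le C\delta_j^{-2\gamma-5}\le\delta_j^{-\beta}=\delta_{j+1}^{-\beta/4}.
\]
So $R_j\le\delta_j^{-\beta}$ for all $j$. Take $T=R_J+1$. For $t\ge\delta_0^{-\beta}$, let $j\ge1$ be the least index with $\delta_j^{-\beta}>t$. Then
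\[
\Pr(T>t+1)\le\Pr(J\ge j)\le6\delta_j^{1/4}/\epsilon\le(6/\epsilon)\,t^{-1/(4\beta)}.\qedhere
\]
\end{proof}

\noindent Corollary \ref{cor:minimax}.
\begin{proof}
Take $\ell=a$ and $u=b$ in Theorem \ref{thm:total}, and average \eqref{eq:Xi} over $n$ seeds. The result is within $\epsilon$ of a mean of $n$ independent variables in $[a,b]$. Its standard deviation is therefore at most $(b-a)/(2\sqrt n)+\epsilon$.

For the lower bound, take graphs $G_-$ and $G_+$ whose values of $f=\theta/N$ are $a'$ and $b'$, close to $a$ and $b$. By replication we may give them equally many nodes. Form a random population $G$ of $\nu$ disjoint blocks with fixed node numbers, where block $k$ is $G_-$ or $G_+$ according to an independent fair sign $Y_k$. Then
\[
f(G)=\frac{a'+b'}2+\frac{b'-a'}{2\nu}\sum_kY_k .
\]
Draw the $n$ seeds in advance, and let $Z$ be the sum of $Y_k$ over the distinct blocks that contain them. Then $E(Z)=0$ and $E(Z^2)\le n$. We may assume that $X$ has finite variance. Given the seeds, $X$ is independent of the signs of the other blocks. Hence, by unbiasedness,
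\[
E(XZ)=E\Big(X\sum_kY_k\Big)=E\Big(f(G)\sum_kY_k\Big)=\frac{b'-a'}2 .
\]
By Cauchy--Schwarz, the overall variance of $X$ is at least $(b'-a')^2/(4n)$. It also equals $E\{V_G(X)\}+(b'-a')^2/(4\nu)$. Let $\nu\to\infty$, and then $a'\to a$ and $b'\to b$.
\end{proof}

\noindent Theorem \ref{thm:hubs}.
\begin{proof}
For $k\ge0$, consider the pairs $(H,Z)$, where $H\in\cG$ has degree at most $k$ and $Z$ is any set of marked nodes. They form a population class of bounded degree. On it, define the graph total
\[
\theta_k(H,Z)=\theta(H)-\theta(H-Z).
\]
Deleting the marked nodes one at a time gives $|\theta_k(H,Z)|\le L(k)|Z|$.

By \eqref{eq:approx}, for any $\delta>0$ some local total $\phi$ approximates $\theta$ within $\delta N$ on the graphs of degree at most $k$. Then $\phi(H)-\phi(H-Z)$ is a local total on the marked class, and it approximates $\theta_k$ within $2\delta N$. So $\theta_k$ is locally continuous. Apply Theorem \ref{thm:total} with $u=-\ell=L(k)\mathbb I(i\in Z)$. It gives local functions $\psi_{k,j}$ whose totals sum to $\theta_k$, with
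\[
|\psi_{k,0}|\le L(k)\mathbb I(i\in Z)\qquad\text{and}\qquad\sum_{j\ge1}\sup|\psi_{k,j}|\le\epsilon2^{-k-1}.
\]

Given $G\in\cG$, let $H_k$ be induced by the nodes whose degree in $G$ is at most $k$, and let $Z_k$ consist of those whose degree in $G$ is exactly $k$. Then $H_k-Z_k=H_{k-1}$, where $H_{-1}$ is empty. Hence $\theta(G)=\sum_{k\ge0}\theta_k(H_k,Z_k)$. Write $\psi_{k,j}(i)$ for the value at $i$ in $(H_k,Z_k)$, taken as zero if $\deg i>k$. Since $\psi_{k,0}(i)=0$ unless $k=\deg i$,
\[
\theta(G)=\sum_{i\in U}\Big\{\psi_{\deg i,0}(i)+\sum_{k\ge0}\sum_{j\ge1}\psi_{k,j}(i)\Big\}.
\]

Draw the pair $(k,j)$, where $j\ge1$, with probability $p_{k,j}=\sup|\psi_{k,j}|/\epsilon$, and no pair with the remaining probability. For a uniform seed $i$, report $\psi_{\deg i,0}(i)$, plus $\psi_{k,j}(i)/p_{k,j}$ if a pair was drawn. This estimator is unbiased and has the stated bound. The marked $R$-ball of $i$ in $H_k$ is found by tracing links only from nodes of degree at most $k$, which takes at most $1+k+\dots+k^R$ interviews. We need at most two such balls, one with $(k,R)$ determined by $\deg i$ and one with $(k,R)$ determined by the drawn pair.
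\end{proof}

\noindent Proposition \ref{prop:fixed}.
\begin{proof}
A motif total is the total of the local function obtained by dividing each $y_\kappa$ equally among the nodes of $\kappa$. So one seed and a fixed $T$ suffice.

Conversely, Lemma \ref{lem:reduce} with $\eta=0$ shows that $\theta/N$ is a polynomial in some $\mu_m(G)$. It is affine under mixing, so this polynomial is affine on the closure of $\{\mu_m(G):G\in\cG\}$. As these are probability vectors, it agrees there with a linear function. Hence $\theta(G)=\phi(G)$ for a local function $\phi$.

For any local function $\phi$ of radius $r$, and any $H\in\cG$ with node set $W$, put
\[
c(H,i)=\sum_{S:\ i\in S\subseteq W}(-1)^{|W\setminus S|}\phi(H[S],i).
\]
If some node of $H$ is farther than $r$ from $i$, the terms with and without that node cancel. So $c(H,i)=0$ unless $H$ is connected and lies within distance $r$ of $i$. M\"obius inversion and summation over $i$ give, respectively,
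\begin{equation}\label{eq:mobius}
\phi(G,i)=\sum_{S\ni i}c(G[S],i),\qquad y(H):=\sum_{i\in W}c(H,i)=\sum_{S\subseteq W}(-1)^{|W\setminus S|}\phi(H[S]).
\end{equation}
Thus $\phi(G)=\sum_Sy(G[S])$ is a motif total.
\end{proof}

\noindent Theorem \ref{thm:AL}.
\begin{proof}
Let $(\mathbf G,o)$ be the unimodular graph cited in Section \ref{sec:limits}, let $d$ bound its degrees, and let $\cG$ consist of all the finite graphs of degree at most $d$. Write $\rho_r$ for the law of $B_r(\mathbf G,o)$, and $K_r$ for the closure of $\{\mu_r(G):G\in\cG\}$.

We first show that $\rho_q$ lies in the affine hull of $K_q$, for every $q$. Otherwise some local function $\phi$ has $\phi(G)=0$ for all finite $G$, while $E\phi(\mathbf G,o)\ne0$. Then $y\equiv0$ in \eqref{eq:mobius}. The first identity there holds in $\mathbf G$ as well, with $S$ finite, because it involves only a finite ball. Put
\[
\tau(\mathbf G,i,j)=\sum_{S\ni i,j}c(\mathbf G[S],i)/|S| .
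\]
This function is bounded and vanishes beyond a bounded distance, so we may apply unimodularity to its positive and negative parts. We obtain the contradiction
\[
E\phi(\mathbf G,o)=E\sum_j\tau(\mathbf G,o,j)=E\sum_j\tau(\mathbf G,j,o)=E\sum_{S\ni o}y(\mathbf G[S])/|S|=0 .
\]

Next, $\rho_r\notin K_r$ for some $r$, since otherwise a diagonal sequence of finite graphs would converge to $(\mathbf G,o)$. By separation, there is a local function $\chi$ with $\langle\chi,p\rangle\ge1$ for $p\in K_r$ and $\langle\chi,\rho_r\rangle<0$. Put $\theta(G)=\chi(G)$. This is a motif total by \eqref{eq:mobius}, and $\theta(G)\ge N$.

Suppose that a strategy of the stated kind exists. Lemma \ref{lem:reduce} gives $q\ge r$, some $n$, and a kernel $g\ge0$ on $\cB_q^n$ with $\bar g(G)=\theta(G)/N$. Regarding $\chi$ as a function on $\cB_q$, we have
\[
\sum_{B_1,\dots,B_n}g(B_1,\dots,B_n)\,p(B_1)\cdots p(B_n)=\langle\chi,p\rangle\qquad\text{for all }p\in K_q .
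\]
A polynomial identity on a convex set extends to its affine hull, so it holds at $p=\rho_q$. There the left side is nonnegative and the right side is negative.
\end{proof}

\noindent Proposition \ref{prop:sharp}.
\begin{proof}
(a) The number of components with at most $r$ nodes is a local total, and there are at most $N/r$ other components. So $\theta$ is locally continuous. It is nonnegative and vanishes on forests.

Suppose that $X\ge0$ is unbiased and scalable, with $E_G(X^2)\le C$. Then $X=0$ almost surely on every forest. Choose $m$ such that more than $m$ interviews are made with probability less than $1/(4C)$, whatever the graph. Let $G$ be cubic with girth greater than $3m$, so that $\theta(G)/N>\frac12$.

A run with at most $m$ interviews reveals at most $3m$ edges, and these form a forest on $U$. In that forest, the same run has the same probability and the same conditional law of $X$. So $X=0$ almost surely on all such runs. Cauchy--Schwarz now gives $E_G(X)<\frac12$, a contradiction.

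(b) Let $G$ consist of two paths with $2t+1$ and $2t+3$ nodes, and let $G'$ consist of two paths with $2t+2$ nodes each. In each of these paths, the $t$-ball of a node is determined by its distance to the nearer end, truncated at $t$. Each distance below $t$ occurs twice in each path. Hence $\mu_t(G)=\mu_t(G')$, and $E\{X\mathbb I(T\le t)\}$ is the same in the two graphs. Their matching numbers are $2t+1$ and $2t+2$, and both have $4t+4$ nodes. Therefore $1/(4t+4)\le w\Pr(T>t)$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldous, D. and Lyons, R. (2007). Processes on unimodular random networks. \emph{Electron. J. Probab.} 12, 1454--1508.

Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{Adv. Neural Inf. Process. Syst.} 30.

Benjamini, I. and Schramm, O. (2001). Recurrence of distributional limits of finite planar graphs. \emph{Electron. J. Probab.} 6, no.~23.

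Bickel, P. J. and Lehmann, E. L. (1969). Unbiased estimation in convex families. \emph{Ann. Math. Statist.} 40, 1523--1535.

Birnbaum, Z. W. and Sirken, M. G. (1965). Design of sample surveys to estimate the prevalence of rare diseases: three unbiased estimates. \emph{Vital and Health Statistics}, Ser.~2, No.~11.

Bollob\'as, B. (1981). The independence ratio of regular graphs. \emph{Proc. Amer. Math. Soc.} 83, 433--436.

Bowen, L., Chapman, M., Lubotzky, A. and Vidick, T. (2024). The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

Bowen, L., Chapman, M. and Vidick, T. (2024). The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.

Cs\'oka, E. (2010). Maximum flow is approximable by deterministic constant-time algorithm in sparse networks. arXiv:1005.0513.

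Cs\'oka, E. (2012). Random local algorithms. arXiv:1202.1565.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. \emph{Ann. Math. Statist.} 11, 427--444.

Elek, G. (2010). Parameter testing in bounded degree graphs of subexponential growth. \emph{Random Structures Algorithms} 37, 248--270.

Frank, O. (1977). Survey sampling in graphs. \emph{J. Statist. Plann. Inference} 1, 235--264.

Goodman, L. A. (1961). Snowball sampling. \emph{Ann. Math. Statist.} 32, 148--170.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.

Hassidim, A., Kelner, J. A., Nguyen, H. N. and Onak, K. (2009). Local graph partitions for approximation and testing. \emph{Proc. 50th FOCS}, 22--31.

Hoffman, A. J. (1960). Some recent applications of the theory of linear inequalities to extremal combinatorial analysis. \emph{Proc. Sympos. Appl. Math.} 10, 113--127.

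Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.

Klusowski, J. M. and Wu, Y. (2018). Counting motifs with graph sampling. arXiv:1802.07773.

Lov\'asz, L. (2012). \emph{Large Networks and Graph Limits}. American Mathematical Society.

L\"uck, W. (1994). Approximating $L^2$-invariants by their finite-dimensional analogues. \emph{Geom. Funct. Anal.} 4, 455--481.

Maehara, T. and NT, H. (2021). Learning on random balls is sufficient for estimating (some) graph parameters. arXiv:2111.03317.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17, 301--315.

Nguyen, H. N. and Onak, K. (2008). Constant-time approximation algorithms via local improvements. \emph{Proc. 49th FOCS}, 327--336.

Oguz-Alper, M. and Zhang, L.-C. (2020). Snowball sampling from graphs. arXiv:2003.09467.

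Patone, M. and Zhang, L.-C. (2020). Incidence weighting estimation under bipartite incidence graph sampling. arXiv:2004.04257.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63, 1026--1043.

Zhang, L.-C. and Patone, M. (2017). Graph sampling. \emph{Metron} 75, 277--299.

\endgroup
\end{document}
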